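\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\FULLHOM}{\textit{Fully Homogeneous}\xspace}
\newcommand{\COMHOM}{\textit{Communication Homogeneous}\xspace}
\newcommand{\METRIC}{\textit{Metric}\xspace}
\newcommand{\HETERO}{\textit{Fully Heterogeneous}\xspace}
\newcommand{\FPHOM}{\textit{Failure Homogeneous}\xspace}
\newcommand{\FPHET}{\textit{Failure Heterogeneous}\xspace}
\newcommand{\fp}{\mathsf{fp}}
\newcommand{\FP}{\mathcal{FP}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}

\title{The Price of Interval Mappings for the Latency\\ and Reliability of Pipeline Workflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pipeline can be protected against failures by cutting it into intervals and replicating each interval on its own set of processors. Benoit, Rehn-Sonigo and Robert studied the trade-off between latency and reliability for such interval mappings.

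We determine, up to constant factors, how far this trade-off can be improved in their cost model by letting the replica sets overlap. The gain is measured on the exponent of the failure probability of the weakest set. With $m$ processors, identical links and different failure probabilities, the largest gain is $\Theta(\log\log m)$, and our two bounds are within a factor $2+o(1)$. The gain stays unbounded unless the interval mapping is allowed $m^{\Omega(1)}$ times more latency.

With identical failure probabilities, we count replicas and allow any fixed factor $\alpha>1$ on the latency. To guarantee $k\ge1$ replicas per stage after making the sets disjoint, a redundancy factor $\Theta(\log m)$ is sufficient, and in the worst case necessary, when link costs form a metric. For arbitrary links the factor is $\Theta(m/\log m)$. When both links and failure probabilities differ, no finite factor suffices. No complexity assumption is used.

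\medskip\noindent\textbf{Keywords:} pipeline, replication, reliability, latency, heterogeneity, lower bounds.
\end{abstract}

\section{Introduction}

Running a long workflow on a large platform exposes it to processor failures. The usual protection is to have several processors perform the same computation. This slows down the response, since every replica needs its input and the only survivor may be the slowest replica. A mapping therefore has to balance latency against reliability.

For pipeline applications, this question was formalized by Benoit, Rehn-Sonigo and Robert~\cite{BRR}. They work with \emph{interval mappings}: the stages are cut into intervals, and each interval is given a set of processors that does nothing else. They find optimal interval mappings in polynomial time on the more homogeneous platforms, and show by an example that several intervals may be needed as soon as both speeds and failure probabilities differ. They also introduce \emph{general mappings}, in which a processor may be used again, but only for latency alone and without replication.

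It is natural to combine the two ideas. A processor that is both fast and reliable is useful to every stage, and an interval mapping can place it in only one replica set. Our objective is to find out how much this restriction costs. Informally, the \emph{price of interval mappings} is the largest factor by which a general mapping can multiply the ``number of nines'' of the best interval mapping with comparable latency. Table~\ref{tab} gives its order of growth for every platform class of~\cite{BRR}, and for the intermediate class in which link costs obey the triangle inequality.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & \FPHOM & \FPHET\\\hline
\FULLHOM & $1$ (Th.~\ref{th:one}) & $1$ (Th.~\ref{th:one})\\
\COMHOM & $1$ (Th.~\ref{th:one}) & $\Theta(\log\log m)$ (Th.~\ref{th:chlow},~\ref{th:chup})\\
\METRIC & $\Theta(\log m)$ (Th.~\ref{th:metlow},~\ref{th:metup}) & $\infty$ (Section~\ref{sec:ex})\\
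\HETERO & $\Theta(m/\log m)$ (Th.~\ref{th:hetlow},~\ref{th:hetup}) & $\infty$ (Section~\ref{sec:ex})
\end{tabular}
\caption{Price of interval mappings with $m$ processors, when the latency may grow by a fixed factor $\alpha>1$. Only the $O(\log m)$ bound uses this slack: all other bounds also hold for $\alpha=1$.}
\label{tab}
\end{table}

Each lower bound is an explicit instance, and each upper bound is a procedure that turns a general mapping into an interval mapping. The entries equal to $1$ are exactly the cases for which~\cite{BRR} gives bi-criteria algorithms. In all other cases, even an optimal interval mapping can be off by an unbounded factor in the exponent.

Section~\ref{sec:model} describes the model and defines the price. Section~\ref{sec:ex} presents two small examples, and Section~\ref{sec:res} contains the bounds. We discuss earlier work and conclude in Section~\ref{sec:conc}.

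\section{Framework and optimization problems}\label{sec:model}

\subsection{Framework}

We use the model of~\cite{BRR}. The pipeline has $n$ stages. Stage $t$ reads a file of size $\delta_{t-1}$, performs $w_t$ operations and writes a file of size $\delta_t$. The platform has $m$ processors, together with a source $\inn$ and a destination $\out$ which never fail. Processor $u$ has speed $s_u$, and it fails with probability $\fp_u\in(0,1)$, independently of the others. Sending one unit of data from $u$ to $v\neq u$ takes time $c(u,v)=c(v,u)$, the inverse of the bandwidth. We set $c(u,u)=0$.

A platform is \COMHOM if all links have the same cost, which we then normalize to $1$ by rescaling file sizes. It is \FULLHOM if the speeds are equal too. It is \METRIC if $c$ satisfies the triangle inequality, source and destination included, and \HETERO if no condition is imposed. Independently, it is \FPHOM if all $\fp_u$ are equal, and \FPHET if they are arbitrary. Logarithms are in base $2$, and $[x,y]$ denotes a range of integers.

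\subsection{The price of interval mappings}

A \emph{general mapping} cuts the stages into $p$ consecutive intervals, and gives the $j$-th interval a nonempty set $A_j$ of processors. It is an \emph{interval mapping} if these sets are pairwise disjoint. We write $W_j$ for the work of interval $j$, $\Delta_j$ for the size of its output, and $\sigma_j$ for the lowest speed in $A_j$. Let $\Delta_0=\delta_0$, $A_0=\{\inn\}$ and $A_{p+1}=\{\out\}$.

One survivor of each set sends the result to the members of the next set, one after the other (one-port model). For both kinds of mappings, the latency is given by the worst-case formula of~\cite[Eq.~(2)]{BRR}:
\begin{equation}\label{eq:lat}
L=\Delta_0\sum_{v\in A_1}c(\inn,v)+\sum_{j=1}^p\ \max_{u\in A_j}\Big\{\frac{W_j}{s_u}+\Delta_j\sum_{v\in A_{j+1}}c(u,v)\Big\}.
\end{equation}
Removing processors from the sets never increases $L$. On \COMHOM platforms, \eqref{eq:lat} implies
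\begin{equation}\label{eq:ch}
\sum_{j=1}^p\Big(|A_j\setminus A_{j-1}|\,\Delta_{j-1}+\frac{W_j}{\sigma_j}\Big)+\delta_n
\ \le\ L\ \le\
\sum_{j=1}^p\Big(|A_j|\,\Delta_{j-1}+\frac{W_j}{\sigma_j}\Big)+\delta_n ,
\end{equation}
and the two sides coincide for interval mappings.

A mapping fails when all the members of some set $A_j$ fail. We denote the probability of this event by $\FP$. The \emph{strength} of a processor is $a_u=\log(1/\fp_u)$, that of a set is $a(A)=\sum_{u\in A}a_u$, and that of a mapping is $R=\min_j a(A_j)$. Then
\begin{equation}\label{eq:fp}
2^{-R}\le\FP\le p\,2^{-R},
\end{equation}
so $R$ is the exponent of $\FP$ up to an additive $\log p$. The \emph{degree} of a mapping is $\min_j|A_j|$.

Fix a class of platforms with at most $m$ processors, and a slack $\alpha\ge1$. The \emph{price} of interval mappings is the infimum of the numbers $g\ge1$ with the following property.
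\begin{quote}
For every instance and every target $r\ge\min_u a_u$, if some general mapping has latency $L$ and strength at least $gr$, then some interval mapping has latency at most $\alpha L$ and strength at least $r$.
\end{quote}
Every mapping has strength at least $\min_u a_u$, so lowering the target further would not relax the conclusion. On \FPHOM platforms, strength is proportional to degree. If a general mapping of degree at least $\gamma k$ always yields an interval mapping of degree $k$, for every integer $k\ge1$, then the price is at most $2\gamma$. The factor $2$ pays for rounding the target up to a whole number of processors.

\section{Motivating examples}\label{sec:ex}

We first add one processor to an example of~\cite[Section~3]{BRR}. There are two stages, with $(w_1,w_2)=(1,100)$ and $(\delta_0,\delta_1,\delta_2)=(10,1,0)$, and all links have cost $1$. The original platform has one slow processor (speed $1$, failure probability $0.1$) and ten fast ones (speed $100$, failure probability $0.8$). The new processor $X$ has speed $100$ and failure probability $0.1$.

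Run the first stage on $X$ and the slow processor, and the second stage on $X$ and the ten fast processors. The latency is $20+1+11+1=33$, and
\[
\FP=0.1\times\big(1-0.9\,(1-0.8^{10})\big)<0.02 .
\]
An interval mapping of latency at most $33$ has at most three processors on the first stage, and cannot use the slow processor for the second. With one interval, this gives $\FP\ge0.1\times0.8^2=0.064$. With two intervals, $X$ is missing from one of the sets, and that set fails with probability at least $\min(0.064,\,0.8^{10})=0.064$. So overlap helps even when links are identical. Theorem~\ref{th:chlow} repeats this pattern at many scales.

When links differ too, the price is infinite with only three processors $X$, $X'$ and $Y$. Let $Q>7\alpha$. The nodes $\inn$, $\out$, $X$ and $X'$ are at distance $1$ from each other and at distance $Q$ from $Y$, which defines a metric. Processors $X$ and $X'$ have speed $1$, and $Y$ has speed $Q$. Let $\fp_X=\fp_Y=\varepsilon$ and $\fp_{X'}=1/2$. The pipeline has works $(1,Q,1)$ and file sizes $(1,1/Q,1/Q,1)$.

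The general mapping $X,Y,X$ has latency $7$ and strength $\log(1/\varepsilon)$. If the latency is less than $Q$, then the middle stage runs on $Y$ alone, and $Y$ takes no part in the two other stages. An interval mapping must therefore leave one stage to $X'$ alone. Its strength is at most $1$, however small $\varepsilon$ is. This proves the two infinite entries of Table~\ref{tab}.

\section{Bounds on the price}\label{sec:res}

We begin with two combinatorial lemmas, and then take the platform classes in order of increasing heterogeneity.

\subsection{Preliminary lemmas}

In the first lemma, the items will be processors, and the window of an item will be the part of the pipeline where it can be used cheaply. A \emph{segment} is a nonempty range of integers.

\begin{lemma}\label{lem:cover}
Consider at most $m$ items, each with a positive weight and a window, which is a possibly empty range in $[1,p]$. Let $r>0$, and let $h$ be an integer such that $p<2^h$ or $2m\le2^h$. Suppose that every point of $[1,p]$ lies in windows of total weight at least $hr$. Then we can partition $[1,p]$ into segments and give them pairwise disjoint sets of items, so that each segment receives weight at least $r$ and is contained in the windows of all its items.
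\end{lemma}

\begin{proof}
Assume first that $p<2^h$. We use induction on $h$, and there is nothing to prove if $p=0$. Let $F(I)$ be the weight of the items whose window contains $I$. Choose a segment $[x,y]\subseteq[1,p]$ that contains $\lceil p/2\rceil$, satisfies $F([x,y])\ge r$, and is maximal under inclusion with these properties. We form three pairwise disjoint families:
\begin{itemize}
\item the items whose window contains $[x,y]$ go to this segment;
\item the items whose window meets $[1,x-1]$ and misses $y$ go to the left part $[1,x-1]$;
\item the items whose window meets $[y+1,p]$ and misses $x$ go to the right part $[y+1,p]$.
\end{itemize}
If an item meets the left part and does not go to it, then its window contains $[x-1,y]$. By maximality, such items weigh less than $r$ in total. Every point of the left part thus keeps weight at least $(h-1)r$, and the same holds on the right. Both parts have at most $\lfloor p/2\rfloor<2^{h-1}$ points, so the induction hypothesis applies.

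If $2m\le 2^h$, merge consecutive points that lie in the same windows. Some window starts at $1$ and some window ends at $p$, so at most $2m-1$ points remain, and we are back in the first case.
\end{proof}

The second lemma is the reason why a logarithmic loss cannot be avoided. For $n=2^h$, the \emph{dyadic ranges} are the $2n-1$ ranges obtained from $[1,n]$ by repeated halving. Each point lies in $h+1$ of them.

\begin{lemma}\label{lem:dyadic}
In every partition of $[1,2^h]$ into segments, we can select $N\ge1$ segments such that exactly $2N-1$ dyadic ranges contain a selected segment.
\end{lemma}

\begin{proof}
The \emph{hull} of a segment is the smallest dyadic range that contains it. Two dyadic ranges are nested or disjoint, so the hulls that are maximal under inclusion partition $[1,2^h]$. Let $N$ be their number, and for each of them select one segment with that hull. A dyadic range contains a segment if and only if it contains its hull. If a dyadic range strictly contains a maximal hull, then each of its halves contains one. The ranges to be counted therefore form a binary tree with $N$ leaves in which every inner node has two children. Such a tree has $2N-1$ nodes.
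\end{proof}

\subsection{\FULLHOM and related platforms}

\begin{theorem}\label{th:one}
On \FULLHOM platforms, and on \COMHOM platforms that are \FPHOM, every general mapping can be replaced by a mapping with one interval, without increasing latency or failure probability and without decreasing strength.
\end{theorem}

\begin{proof}
The argument of~\cite[Lemma~1]{BRR} carries over. In the first case, run everything on $A_1$. In the second case, let $k$ be the degree and run everything on the $k$ fastest processors. Then $k\le|A_1|$, and their speeds are at least $\sigma_j$ for every $j$. In both cases the left side of~\eqref{eq:ch} shows that the latency does not increase. The new set is as strong as one of the old sets, which gives the two other claims.
\end{proof}

Hence the four algorithms of~\cite{BRR} remain optimal among general mappings.

\subsection{\COMHOM platforms}

We now let both speeds and failure probabilities vary.

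\begin{theorem}\label{th:chlow}
Let $h,\alpha\ge1$ be integers, $q\in(0,1)$ and $n=2^h$. There are a pipeline of $n$ stages and a \COMHOM platform of at most $(2\alpha n^3)^{n+1}$ processors such that:
\begin{itemize}
\item some general mapping has latency at most $2n^2$ and strength $(h+1)\log(1/q)$, hence $\FP\le nq^{h+1}$;
\item every interval mapping of latency at most $2\alpha n^2$ has strength at most $2\log(1/q)$, hence $\FP\ge q^2$.
\end{itemize}
\end{theorem}

Informally, we create one pool of processors for each dyadic range. After its range, a pool is too slow. Before its range, the files are too large to be sent to a useful fraction of the pool.

\begin{proof}
Let $Q=2\alpha n^3$ and $\lambda=\log(1/q)$. The pipeline is
\begin{equation}\label{eq:pipe}
w_t=Q^t\quad(1\le t\le n),\qquad \delta_t=Q^{-t-1}\quad(0\le t\le n).
\end{equation}
The pool of the dyadic range $[i,j]$ consists of $Q^i$ processors of speed $Q^j$ and strength $\lambda Q^{-i}$. Each pool has total strength $\lambda$, and there are at most $(2n-1)Q^n\le Q^{n+1}$ processors.

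The general mapping runs stage $t$ on the $h+1$ pools whose range contains $t$. Its strength is $(h+1)\lambda$. Stage $t$ uses at most $(h+1)Q^t$ processors, all of speed at least $Q^t$. By~\eqref{eq:ch}, the latency is at most $n(h+2)+1\le2n^2$.

Now take an interval mapping of latency at most $2\alpha n^2=Q/n$. Let $[x,y]$ be one of its intervals, with set $B$. A member of $B$ from the pool of $[i,j]$ must have $j\ge y$, since otherwise stage $y$ alone takes time at least $Q$. Sending the input to $B$ takes time $|B|Q^{-x}$, so $|B|\le Q^{x+1}/n$. Each member with $i>x$ has strength at most $\lambda Q^{-x-1}$, and so these members contribute at most $\lambda/n$ to $a(B)$. All other members come from pools whose range contains $[x,y]$.

Select $N\le n$ intervals by Lemma~\ref{lem:dyadic}. Their sets are disjoint, so their strengths add up to at most
\[
(2N-1)\lambda+N\lambda/n\le2N\lambda .
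\]
One of them has strength at most $2\lambda$. The bounds on $\FP$ follow from~\eqref{eq:fp}.
\end{proof}

\paragraph{Remark} In this general mapping, every processor works on consecutive stages. The whole gain comes from letting these ranges nest. Also, very unreliable processors are not needed: for $q=2^{-Q^n}$, every failure probability is a power of two, at most $1/2$.

\medskip
The next result shows that no instance is much worse.

\begin{theorem}\label{th:chup}
Let $\alpha\ge1$ be an integer, and let
\[
\ell=\frac{\log m}{\log(2\alpha)},\qquad g=\min\big\{\,1+\lfloor\log n\rfloor,\ \ 5+\lfloor\log(1+\ell)\rfloor\,\big\}.
\]
On a \COMHOM platform, a general mapping of latency $L$, strength $R$ and failure probability $\FP$ can be turned into an interval mapping of latency at most $\alpha L$, strength at least $R/g$ and failure probability at most $n\,\FP^{1/g}$.
\end{theorem}

\begin{proof}
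The last claim follows from the second one and~\eqref{eq:fp}. We first reduce the latency constraint to two simple conditions, and then apply Lemma~\ref{lem:cover} once for each term of the minimum.

\medskip\noindent\emph{Blocks.}
Group the intervals of the general mapping into blocks. Interval $1$ opens a block, and so does every interval whose input is strictly smaller than the inputs of all earlier intervals. Let $\mu_1>\dots>\mu_P$ be the input sizes of the blocks, let $\mu_{P+1}=0$, and let $V_t$ be the work of block $t$.

Let $U_t$ be the set of processors used in blocks $1$ to $t$, and let $N_t=|U_t|$, with $N_0=0$. Let $\tau_t$ be the largest $\sigma_j$ over the intervals of these blocks, and let $C_t$ be a set $A_j$ that attains it. Both $N_t$ and $\tau_t$ are non-decreasing. Moreover $C_t\subseteq U_t$, $a(C_t)\ge R$, and all members of $C_t$ have speed at least $\tau_t$.

A processor that first appears in block $t$ receives a file of size at least $\mu_t$. So~\eqref{eq:ch} and summation by parts give
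\begin{equation}\label{eq:abel}
L\ \ge\ \sum_{t=1}^P N_t(\mu_t-\mu_{t+1})+\sum_{t=1}^P\frac{V_t}{\tau_t}+\delta_n .
\end{equation}
Consider an interval mapping whose intervals are unions of blocks. Let $N'_t$ be the total number of processors in those of its intervals that start in blocks $1$ to $t$. Its communications take time $\sum_tN'_t(\mu_t-\mu_{t+1})+\delta_n$. By~\eqref{eq:abel}, its latency is at most $\alpha L$ provided that, for every $t$:
\begin{enumerate}
\item[(i)] all processors that run block $t$ have speed at least $\tau_t$;
\item[(ii)] $N'_t\le\alpha N_t$.
\end{enumerate}

\noindent\emph{The bound in $n$.}
Give processor $u$ the weight $a_u$ and the window $\{t: u\in U_t,\ s_u\ge\tau_t\}$. This is a range, because the first condition holds on a suffix of the blocks and the second on a prefix. The windows of the members of $C_t$ contain $t$. We may thus apply Lemma~\ref{lem:cover} with $h=1+\lfloor\log n\rfloor$ and $r=R/h$. The resulting mapping satisfies (i). It satisfies (ii) since every processor counted in $N'_t$ lies in $U_t$.

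\medskip\noindent\emph{The bound in $m$.}
Let $\beta=2\alpha$. Block $t$ has \emph{level} $i$ if $\beta^i\le N_t<\beta^{i+1}$. The blocks of a given level are consecutive, and we merge them into a \emph{group}. There are at most $1+\ell$ groups. Let
\[
h=1+\lfloor\log(1+\ell)\rfloor,\qquad r=\frac{R}{h+4},\qquad k_i=\Big\lceil\frac{\beta^{i+1}}4\Big\rceil .
\]
A group of level $i$, with last block $t$, belongs to the window of $u$ if $a_u\ge r/k_i$ and $s_u\ge\tau_t$. As before, windows are ranges. The members of $C_t$ with $a_u<r/k_i$ have total strength at most $\beta^{i+1}r/k_i\le4r$. So every group lies in windows of total weight at least $R-4r=hr$. Lemma~\ref{lem:cover} gives an interval mapping of strength at least $r$ that satisfies (i).

If one of its intervals starts with the group of level $i$, then each of its processors has strength at least $r/k_i$. When there are more than $k_i$ of them, we keep only $k_i$, and the strength is still at least $r$.

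It remains to check (ii). We have $k_0\le\beta/2$, and $k_i=\beta^{i+1}/4$ for $i\ge1$ because $\beta$ is even. Since $\beta^i/2+\beta^{i+1}/4\le\beta^{i+1}/2$, induction gives $k_0+\dots+k_i\le\beta^{i+1}/2$. At most one interval starts at each level. For a block $t$ of level $i$, we obtain $N'_t\le\beta^{i+1}/2=\alpha\beta^i\le\alpha N_t$.
\end{proof}

\begin{corollary}\label{cor}
On \COMHOM--\FPHET platforms, with an integer slack $\alpha\ge1$ and $\ell=\log m/\log(2\alpha)\ge2$, the price lies between
\[
\tfrac12(\log\ell-\log\log\ell)-O(1)\qquad\text{and}\qquad\log\ell+O(1),
\]
where the constants are absolute. For fixed $\alpha$, it lies between $(\frac12-o(1))\log\log m$ and $\log\log m+O(1)$. If $\alpha$ depends on $m$, the price stays bounded if and only if $\alpha\ge m^{\Omega(1)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:chup}. For large $\ell$, let $h=\lfloor\log\ell-\log\log\ell\rfloor-3$, so that $(2^h+1)(1+3h)\le\ell$. Since $\log(2\alpha n^3)\le(1+3h)\log(2\alpha)$, the instance of Theorem~\ref{th:chlow} has at most $m$ processors. It shows that the price is at least $(h+1)/2$.
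\end{proof}

\paragraph{Remark} Theorem~\ref{th:chlow} charges the general mapping the right side of~\eqref{eq:ch}, while Theorem~\ref{th:chup} charges it only the left side. The corollary is therefore unchanged if a file need not be sent to a processor that has just computed it.

\subsection{\METRIC platforms}

In view of Section~\ref{sec:ex}, we restrict ourselves from now on to \FPHOM platforms, and we compare degrees. A slow link can keep a single processor away from the early stages. So each pool of Theorem~\ref{th:chlow} shrinks to one processor, and one logarithm disappears.

\begin{theorem}\label{th:metlow}
For all integers $h,\alpha\ge1$, there are a pipeline, a \METRIC platform with $m=2^{h+1}-1$ processors, and a general mapping of degree $h+1=\log(m+1)$ and latency $L$, such that no interval mapping of latency at most $\alpha L$ has degree $2$ or more.
\end{theorem}

\begin{proof}
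Take the pipeline~\eqref{eq:pipe}, with $n=2^h$ and $Q=2\alpha n^3$. For each dyadic range $[i,j]$, create one processor $u$ of speed $Q^j$, and let $\gamma_u=Q^i$. Let $\gamma_\inn=\gamma_\out=1$, and $c(u,v)=\max(\gamma_u,\gamma_v)$ for $u\ne v$. This metric describes a switched network in which a transfer proceeds at the rate of the slower of the two network cards.

Run stage $t$ on the $h+1$ processors whose range contains $t$. Every message and every computation takes time at most $1$, so $L\le n(h+2)+1$ and $\alpha L<Q$.

Suppose that an interval mapping of latency less than $Q$ uses the processor of $[i,j]$ on the interval $[x,y]$. This processor needs time at least $Q^{i-x}$ to receive its input, and time at least $Q^{y-j}$ to compute. Hence $[x,y]\subseteq[i,j]$. By Lemma~\ref{lem:dyadic}, some $N$ intervals have at most $2N-1$ processors between them, so one of them is not replicated.
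\end{proof}

\begin{theorem}\label{th:metup}
Let $k,E\ge1$ be integers. On a \METRIC platform, a general mapping of latency $L$ and degree $K\ge4Ek(\lceil\log m\rceil+1)$ can be turned into an interval mapping of degree $k$ and latency at most $(1+6/E)L$.
\end{theorem}

Informally, we split the pipeline at the smallest transferred file and use Lemma~\ref{lem:cover} on each side. Data may now travel farther, but we send $k$ copies instead of $K$.

\begin{proof}
\emph{Step 1: making the sets compact.}
We may assume that $|A_j|=K$ for $1\le j\le p$. For $0\le j<p$, let
\[
\rho_j=\frac1K\max_{u\in A_j}\sum_{v\in A_{j+1}}c(u,v).
\]
By~\eqref{eq:lat}, the quantity $S=4\sum_{j<p}\rho_j\Delta_j$ is at most $4L/K$. Fix a node $o_j\in A_j$. Averaging the triangle inequality over $A_{j+1}$ shows that all of $A_j$ lies within distance $2\rho_j$ of $o_j$. By Markov's inequality, so does at least half of $A_{j+1}$. Call this part $A'_{j+1}$, and let $A'_0=A_0$.

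We shrink $A'_p$ once more. The numbers $\Delta_p\,c(v,\out)$, $v\in A'_p$, lie between $0$ and $L$. We keep at least $K/(2E)$ processors for which they differ by at most $L/E$. Let $\Gamma$ be the largest remaining number, and let $\sigma'_j$ be the lowest speed in $A'_j$. Evaluating each maximum of~\eqref{eq:lat} at a slowest member of $A'_j$ gives
\begin{equation}\label{eq:comp}
\sum_{j=1}^p\frac{W_j}{\sigma'_j}+\Gamma\le\Big(1+\frac1E\Big)L .
\end{equation}
The set $A'_j\cup A'_{j+1}$ has diameter at most $4\rho_j$. For $i<j$, the set $A'_i\cup\dots\cup A'_j$ thus has diameter at most $D(i,j)=4(\rho_i+\dots+\rho_{j-1})$. We let $D(p,p)=0$.

\medskip\noindent\emph{Step 2: blocks.}
For $0\le j\le p$, \emph{cut $j$} is the transfer from $A_j$ to $A_{j+1}$, of size $\Delta_j$. Let $z$ be a cut of minimum size, and mark the cuts $0$, $z$ and $p$. Starting from cut $0$, scan the cuts $1,\dots,z-1$ in increasing order, and mark a cut when its size is less than half the size of the last marked cut encountered. Starting from cut $p$, do the same for the cuts $p-1,\dots,z+1$ in decreasing order.

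Two consecutive marked cuts $x<y$ delimit the block $(x,y]$, made of the intervals $x+1$ to $y$. It is a \emph{left} block if $y\le z$, and a \emph{right} block otherwise. We claim that
\begin{equation}\label{eq:comm}
\sum_{\text{left }(x,y]}\Delta_xD(0,y)\ +\sum_{\text{right }(x,y]}\Delta_yD(x+1,p)\ +\ \Delta_zD(0,p)\ \le\ 5S .
\end{equation}
The first sum involves only the $\rho_i$ with $i<z$. The coefficient of $4\rho_i$ is the sum of $\Delta_x$ over the left blocks with $y>i$. The first of these blocks has $x\le i<y$, hence $\Delta_x\le2\Delta_i$, and each further term is at most half the previous one. So the coefficient is at most $4\Delta_i$. The second sum involves only the $\rho_i$ with $i>z$, and the same argument applies, starting from the block with $x<i\le y$ and moving left. The two sums thus total at most $4S$. The last term is at most $S$ by the choice of $z$.

\medskip\noindent\emph{Step 3: choosing the processors.}
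A left block $(x,y]$ belongs to the window of $u$ if
\[
u\in A'_1\cup\dots\cup A'_y\quad\text{and}\quad s_u\ge\max(\sigma'_1,\dots,\sigma'_y).
\]
A right block $(x,y]$ belongs to the window of $u$ if
\[
u\in A'_{x+1}\cup\dots\cup A'_p\quad\text{and}\quad s_u\ge\max(\sigma'_{x+1},\dots,\sigma'_p).
\]
On each side, windows are ranges of blocks. A block lies in the windows of all members of the set $A'_j$ that attains the maximum, and there are at least $K/(2E)\ge2k(\lceil\log m\rceil+1)$ of them. Apply Lemma~\ref{lem:cover} to each side separately, with unit weights and $r=2k$.

Every segment receives at least $2k$ processors, and every processor is used at most twice. Hence any $N$ segments receive at least $kN$ distinct processors. By Hall's theorem~\cite{Hall}, applied to $k$ copies of each segment, we can keep $k$ processors per segment so that the sets are disjoint. This is our interval mapping.

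\medskip\noindent\emph{Step 4: latency.}
Computations take time at most $\sum_jW_j/\sigma'_j$, and transfers occur only at marked cuts. Associate a distinct term of~\eqref{eq:comm} with each marked cut. A cut $x<z$ gets the term of the left block that it opens, a cut $y>z$ gets the term of the right block that it closes, and $z$ gets the last term.

At a cut other than $p$, the senders and receivers all lie in the union of sets whose diameter is bounded by the factor $D$ of that term. So the $k$ messages cost at most $k$ times the term. At cut $p$, for every sender $u$ there is a $v\in A'_p$ such that $\Delta_p\,c(u,v)$ is at most the term (take $v=u$ if $u\in A'_p$). The final message thus costs at most the term plus $\Gamma$. By~\eqref{eq:comp} and~\eqref{eq:comm}, the latency is at most
\[
\Big(1+\frac1E\Big)L+5kS\ \le\ \Big(1+\frac1E+\frac{20k}K\Big)L\ \le\ \Big(1+\frac6E\Big)L .\qedhere
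\]
\end{proof}

With $E=\lceil6/(\alpha-1)\rceil$, the two theorems give a price $\Theta(\log m)$ for every fixed $\alpha>1$.

\subsection{\HETERO platforms}

Without the triangle inequality, the data can be forced to pass through the same cluster a number of times that is exponential in the number of clusters.

\begin{theorem}\label{th:hetlow}
For all $m\ge2$ and $\alpha\ge1$, there are a pipeline, a \HETERO platform with at most $m$ processors, and a general mapping of degree $\lfloor m/(\lceil\log m\rceil+1)\rfloor$ and latency $L$, such that no interval mapping, even without replication, has latency at most $\alpha L$.
\end{theorem}

\begin{proof}
Let $h=\lceil\log m\rceil$ and $K=\lfloor m/(h+1)\rfloor$, so that $K<2^h$. Let $n=2^{h+1}-1$, $L=n(K+1)+1$ and $Q>\alpha L$.

The platform has clusters $Y_0,\dots,Y_h$ of $K$ processors each, and the speed in $Y_j$ is $Q^j$. Links inside a cluster cost $1$, as do the links that join $Y_0$ to $\inn$ and $\out$. Links between $Y_0$ and $Y_j$ cost $Q^j$. All other links cost $Q^{h+1}$.

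Let $\nu(t)$ be the exponent of the largest power of two that divides $t$. The pipeline has $w_t=Q^{\nu(t)}$ and $\delta_0=\delta_n=1$. For every even $t$, we set $\delta_{t-1}=\delta_t=Q^{-\nu(t)}$. If stage $t$ runs on the whole cluster $Y_{\nu(t)}$, then every message and every computation takes time $1$. This general mapping has degree $K$ and latency $L$.

Suppose that an interval mapping has latency less than $Q$, and keep one processor per interval. All files have size at least $Q^{-h}$, so no link of cost $Q^{h+1}$ is used. Hence the first and last stages run in $Y_0$, and every change of cluster enters or leaves $Y_0$. Moreover, stage $t$ can run in $Y_j$ only if $\nu(t)\le j$. In particular, $Y_0$ runs only odd stages.

Let $[x,y]$ be a maximal run of stages in one cluster $Y_j$ with $j\ge1$. Stages $x-1$ and $y+1$ run in $Y_0$, so $x$ and $y$ are even. Entering and leaving the run take times $Q^{j-\nu(x)}$ and $Q^{j-\nu(y)}$, which forces $\nu(x)=\nu(y)=j$. If $x<y$, then the run contains stage $x+2^j$, which is impossible since $\nu(x+2^j)>j$. So every such run is a single even stage.

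It follows that each of the $2^h$ odd stages runs in $Y_0$ and forms an interval by itself. This requires $2^h>K$ distinct processors in $Y_0$, a contradiction.
\end{proof}

This degree is the largest possible, up to a constant factor.

\begin{theorem}\label{th:hetup}
Let $m$ be sufficiently large and let $k\ge1$ be an integer. On any platform with at most $m$ processors, a general mapping of latency $L$ and degree $K\ge7km/\log m$ can be turned into an interval mapping of degree $k$ and latency at most $L$.
\end{theorem}

Informally, we keep the data on a fast set of processors between two of its appearances, and recurse on both sides. Each recursive call can ignore $K/6$ more processors, which bounds the depth.

\begin{proof}
We may assume that $|A_j|=K$ for $1\le j\le p$. A processor is a \emph{candidate} for a segment $[x,y]\subseteq[1,p]$ if it belongs to $A_x\cap A_y$ and has speed at least $\max(\sigma_x,\dots,\sigma_y)$.

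Suppose that we partition $[1,p]$ into segments, merge the intervals of each segment, and run them on a set of candidates. The latency does not increase. Indeed, the first set lies in $A_1$. If $u$ is a candidate for $[x,y]$ and $B\subseteq A_{y+1}$ is the next set, then
\[
\sum_{t=x}^y\frac{W_t}{s_u}+\Delta_y\sum_{v\in B}c(u,v)\ \le\ \sum_{t=x}^{y-1}\frac{W_t}{\sigma_t}+\Big(\frac{W_y}{s_u}+\Delta_y\sum_{v\in A_{y+1}}c(u,v)\Big).
\]
Since $u\in A_y$, this is at most the sum of the terms $x$ to $y$ of~\eqref{eq:lat}. So it suffices to find a partition into few segments, each with many candidates.

Let $\kappa=m/K\ge1$ and $\theta=K/(12\kappa)$. We call the following procedure with $I=[1,p]$ and with $U$ the set of all processors.

\medskip
\noindent\textbf{Procedure} $\textsc{Split}(I,U)$, for a nonempty range $I$.
\begin{enumerate}
\item Choose $t\in I$ with $\sigma_t$ maximum, and let $A=A_t\cap U$.
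\item Scan $i=\min I,\dots,t-1$. If $A_i$ contains at least $\theta$ elements of $A$ that have no \emph{left label} yet, give all of them the left label $i$. At the end, give the left label $t$ to the rest of $A$. Define \emph{right labels} in the same way, scanning from $\max I$ down to $t+1$.
\item Call $u\in A$ \emph{central} if at least $|A|/3$ elements have a left label greater than or equal to that of $u$, and at least $|A|/3$ elements have a right label less than or equal to that of $u$. Let $(x,y)$ be the most frequent pair of labels among central elements. Output the segment $[x,y]$.
\item Recurse on the part of $I$ before $x$, with the elements of left label at least $x$ removed from $U$. Separately, recurse on the part after $y$, with the elements of right label at most $y$ removed from $U$. Empty parts are skipped.
\end{enumerate}

We show by induction that a call at depth $d$ satisfies
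\begin{equation}\label{eq:inv}
|U|\le m-dK/6,\qquad |A_i\cap U|\ge K-d\theta\quad\text{for all }i\in I .
\end{equation}
This holds for $d=0$. Assume it for a given call. The first inequality gives $d\le6\kappa$, and then the second gives $|A|\ge K/2$.

Fewer than $|A|/3$ elements fail the left test of step~3: if there are any, apply the test to one of them with the smallest left label. The same is true of the right test. So more than $|A|/3\ge K/6$ elements are central, and step~3 is well defined. Since $(x,y)$ is the pair of a central element, each recursive call loses at least $K/6$ elements of $U$.

Now let $i\in I$ with $i<x$. The elements of $A_i\cap A$ with left label at least $x$ had no left label when $i$ was scanned, and did not receive one then. Hence there are fewer than $\theta$ of them. The right side is symmetric, and~\eqref{eq:inv} holds at depth $d+1$.

Every call has $|U|\ge K/2$, so in fact $d\le6\kappa-3$, and the procedure outputs fewer than $2^{6\kappa}$ segments. In each call there are at most $K/\theta+1\le13\kappa$ different left labels, and at most as many right labels. The pair $(x,y)$ is thus shared by at least $(K/6)/(13\kappa)^2=K/(1014\kappa^2)$ elements. They lie in $A_x\cap A_y\cap A_t$, so they are candidates for $[x,y]$ by the choice of $t$.

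We can therefore choose $k$ unused candidates for each segment in turn, provided that $1014\,\kappa^22^{6\kappa}\le K/k$. By hypothesis $\kappa\le(\log m)/7$, and so for large $m$,
\[
1014\,\kappa^22^{6\kappa}\ \le\ 21\,(\log m)^2m^{6/7}\ \le\ \frac{7m}{\log m}\ \le\ \frac Kk .\qedhere
\]
\end{proof}

\section{Related work and conclusion}\label{sec:conc}

We have measured how much of the latency--reliability trade-off of~\cite{BRR} is due to the interval rule. Nothing is lost on the platforms for which that paper gives bi-criteria algorithms. With identical links but different speeds and failure probabilities, the loss in the exponent is unbounded, yet only of order $\log\log m$. With identical failure probabilities, it is of order $\log m$ for metric links (given a fixed slack $\alpha>1$), and of order $m/\log m$ for arbitrary links.

Interval mappings were studied early on by Subhlok and Vondran~\cite{SV}. For latency alone on \HETERO platforms, an optimal general mapping is a shortest path~\cite[Theorem~4]{BRR}, whereas Benoit, Robert and Thierry~\cite{BRT} proved that finding an optimal interval mapping is NP-hard. That the two rules differ on such platforms is thus not new. Theorems~\ref{th:hetlow} and~\ref{th:hetup} determine how much replication makes the difference disappear. The closest work is by Benoit, Bouziane and Robert~\cite{BBR}, who compare replicated interval and general mappings for reliability under a throughput constraint, by means of complexity results and heuristics. We know of no earlier bound on the worst-case loss of reliability under a latency constraint.

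Several ingredients are borrowed. The idea that slow reliable processors suit early stages with large inputs, while many fast unreliable ones suit later stages, comes from the example of~\cite{BRR} that we extended in Section~\ref{sec:ex}. The recursion on the middle point in Lemma~\ref{lem:cover} is the one used for node ranking of paths~\cite{IRV} and for conflict-free colorings of points on a line~\cite{ELRS}. The sequence $\nu(1),\nu(2),\dots$ of Theorem~\ref{th:hetlow} is the classical ruler sequence, whose prefixes of length $2^i-1$ are the Zimin words~\cite{Zimin}.

Some questions are left open. We have not determined the leading constants, including the one between $1/2$ and $1$ in Corollary~\ref{cor}, and our $O(\log m)$ bound for metric links does not cover $\alpha=1$. The lower bounds use widely spread speeds and file sizes, so they describe worst cases and not typical clusters. Finally, both kinds of mappings were evaluated with formula~\eqref{eq:lat}. Protocols that relay files in parallel, or that choose processors after observing failures, fall outside this comparison.

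\end{document}
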